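# Adaptive Sampling with the Ratio-of-Uniforms Method: The Exact Rate of Convergence

Claude

*Autonomous unpublished manuscript*

The automatic ratio-of-uniforms generator encloses a convex region between an envelope and a squeeze, and refines both whenever a trial point falls between them. Its cost is governed by the fraction $\varrho_n$ of the envelope that lies outside the squeeze after $n$ refinements. Leydold left it open to bound $E\varrho_n$. We treat every bounded starting envelope and every positive integrable $g$ on a given open convex domain in $\mathbb R^d$ for which $g^{-1/(d+1)}$ is convex. We show that $E\varrho_n\le C_d\,n^{-2/d}$, up to an exponentially small term that depends on the start. Moreover $n^{2/d}\varrho_n$ converges in every $L^p$, $p<\infty$, to a constant determined by the volume and the affine surface area of the region. For $d=1$ the limit is explicit, and its largest value is about 18.37. If the affine surface area is positive, no choice of construction points is asymptotically better by more than a factor 1.87 for $d=1$, or $1+O(\log d/d)$ for large $d$.

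Key Words and Phrases: random variate generation, ratio of uniforms, adaptive rejection sampling, T-concave, affine surface area, random polytope

## 1. INTRODUCTION

A universal generator samples from a whole class of distributions with one program. An effective design is to learn upper and lower bounds for the density while sampling. This is the adaptive rejection sampling of Gilks and Wild [1992]. Hörmann [1995] extended their bounds to T-concave densities, and Leydold [1999] combined them with the ratio-of-uniforms method.

Let $g$ be positive and integrable on an open convex set $D\subset\mathbb R^d$, and put
$$\mathcal A=\{(v,u):u>0,\ v/u\in D,\ u^{d+1}\le g(v/u)\},\qquad h=g^{-1/(d+1)}.$$
Then $|\mathcal A|=\int g/(d+1)$. If $(V,U)$ is uniform on $\mathcal A$, the density of $V/U$ is proportional to $g$ [Kinderman and Monahan 1977; Wakefield et al. 1991]. The automatic generator rests on the following fact.

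THEOREM 1 (LEYDOLD 1999; FOR $d>1$ SEE KARAWATZKI ET AL. 2005). *$\mathcal A$ is convex if and only if $h$ is convex.*

This class contains all log-concave densities. For its members, a finite set $S$ of construction points gives an envelope $P^e\supset\mathcal A$ made of tangents and a squeeze $P^s\subset\mathcal A$ made of secants (see section 2).

Algorithm `arou`

**Require:** $g$, $D$, and a finite set $S$ whose envelope is bounded.

1: **loop**
2: Draw $(V,U)$ uniformly from $P^e$ and put $X=V/U$.
3: **if** $(V,U)\in P^s$ **then** output $X$.
4: **else** add $X$ to $S$, and output $X$ if $U^{d+1}\le g(X)$.

A trial reaches step 4 with probability $\varrho(S)=|P^e\setminus P^s|/|P^e|$. For $d=1$, Leydold shows that a trial needs only $1+\varrho$ uniform random numbers on average. Let $\varrho_n$ be the value of $\varrho$ after $n$ additions. (Once it is zero, we let it remain zero.) Leydold notes that $\varrho_n\to0$, quotes the order $n^{-2}$ from Leydold and Hörmann [1998], and illustrates it by simulation. He poses upper bounds for $E\varrho_n$ as an open problem, and leaves the multivariate method for further research.

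We solve this problem for the whole class of theorem 1, in every dimension. With $\nabla^2h$ the Hessian, which exists almost everywhere by Alexandrov's theorem, put
$$\Omega=\int_D(\det\nabla^2h)^{1/(d+2)}h^{-d}\,dx,\qquad J(g)=\frac{\Omega^{1+2/d}}{|\mathcal A|}.$$
Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. Throughout, $c$ and $C$ are positive constants that depend only on $d$.

THEOREM 2. *Let $h$ be convex, let the starting envelope $P^e_0$ be bounded, and put $\alpha=|P_0^e|/|\mathcal A|$.*

*(a) For all $n\ge1$, $\;E\varrho_n\le Cn^{-2/d}+\alpha e^{-cn}$.*

*(b) There is a constant $\gamma_d$, depending only on $d$, such that*
$$n^{2/d}\varrho_n\to\gamma_dJ(g)\qquad\text{in }L^p\text{ for every }p<\infty .$$

*(c) With $\psi(s)=1-\dfrac{8-2^{2-s}}{(s+1)(s+2)}$,*
$$\gamma_1=\frac98\left(\frac{\Gamma(2/3)}{5/2-\ln2}\prod_{k\ge1}\frac{\psi(3k)}{\psi(3k+1)}\right)^3\approx0.2326 .$$
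*For every $d$, $\;\dfrac d{d+2}\le\gamma_d\,\omega_d^{2/d}\le\left(\dfrac{(d+2)^3}{d}\right)^{2/d}$.*

*(d) Any sets $S_n$ of $n$ construction points with bounded envelopes satisfy*
$$\liminf_{n\to\infty}n^{2/d}\varrho(S_n)\ge\frac d{d+2}\,\omega_d^{-2/d}J(g).$$
*For $d=1$ the right-hand side can be replaced by $J(g)/8$.*

The theorem has several consequences:

—Neither the rate nor the limit requires smoothness, and the limit does not depend on the starting points.

—If $\Omega>0$, the adaptive points are asymptotically within a factor $8\gamma_1\approx1.86$ of the best possible for $d=1$, and within $1+O(\log d/d)$ for large $d$.

—The limit is largest for Student's $t$ distribution with $d+2$ degrees of freedom (corollary 1).

—For $d=1$ and $\Omega>0$, generating $N$ variates takes asymptotically $(3\gamma_1J(g)N)^{1/3}$ evaluations of the density (corollary 2). Gilks and Wild [1992] observed such cube-root growth empirically for their generator.

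Sharp asymptotics involving affine surface area are known for best approximating polytopes [McClure and Vitale 1975; Gruber 1993] and for convex hulls of independent points [Schütt 1994; Schütt and Werner 2003]. Rote [1992] proves the order $n^{-2}$ for deterministic refinement of tangents and secants. The points of `arou` are neither designed nor independent, so these results do not give its limit. Achddou et al. [2019] analyze a different adaptive sampler, for Hölder densities. Rincón and Delgadillo [2026] prove convergence for non-adaptive coverings of $\mathcal A$.

Section 2 describes the method and section 3 proves (a). The main difficulty in (b) is that every construction point influences the later ones. Section 4 shows that, for a paraboloid, the process nevertheless forgets its start. Section 5 deduces (b), section 6 proves (c) and (d), and section 7 gives the consequences for the cost.

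## 2. THE METHOD

### Envelope and squeeze

The map $(v,u)\mapsto(x,y)=(v/u,1/u)$ is a projective bijection of the upper half-space. It preserves convex hulls, takes Lebesgue measure to $y^{-(d+2)}dx\,dy$, and takes $\mathcal A$ to the epigraph of $h$. This is the argument behind theorem 1, and we use both coordinate systems.

From now on $h$ is convex. Then $\mathcal A$ is convex with finite positive volume, so its closure $K$ is a convex body. It contains the origin.

Extend $h$ to its lower semicontinuous closure on $\mathbb R^d$. A construction point is a point $w$ at which $h$ has a supporting affine function, and we fix one such function $\ell_w$. Every point of $D$ qualifies. Put
$$\underline h_S=\max_{w\in S}\ell_w,\qquad \overline h_S(x)=\inf\sum_i\theta_ih(w_i),$$
where the infimum is over the convex combinations $x=\sum\theta_iw_i$ of points of $S$, and $\inf\emptyset=\infty$.

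The sets $P^e$ and $P^s$ are the epigraphs of $\underline h_S$ and $\overline h_S$ within $D\times(0,\infty)$. Write $a_S=h-\underline h_S$ and $b_S=\overline h_S-h$. A point of $D\times(0,\infty)$ lies in the *gap* $\Delta=P^e\setminus P^s$ if and only if
$$-a_S(x)\le y-h(x)<b_S(x).\tag{1}$$

### Affine surface area

At almost every point, $\partial K$ has a second-order expansion. Call such a point *curved* if the quadratic term is nondegenerate, and *flat* otherwise.

A boundary point $p\ne0$ that is not of the form $(x,1)/h(x)$ with $x\in D$ lies on the boundary of the cone over $D$. Then $[0,p]\subset\partial K$, so $p$ is not curved. Projective maps preserve second-order expansions and their rank. Hence the curved points $p\neq0$ correspond to the $x\in D$ at which $\nabla^2h$ exists and is positive definite.

With $\mathbf n=(\nabla h,\,h-\langle x,\nabla h\rangle)$, the surface element of $\partial K$ is $|\mathbf n|h^{-(d+1)}dx$ and its Gauss curvature is $(h/|\mathbf n|)^{d+2}\det\nabla^2h$. So $\Omega$ is the integral over $\partial K$ of the $(d+2)$-th root of the curvature. That is, it is the affine surface area of $K$.

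### Continuous time

Let points $(v,u)$ arrive in the cone over $D$ as a Poisson process of unit rate per volume and time. An arrival is *taken* if it lies in the current gap, and its ratio $v/u$ is then added to $S$. The arrivals in the current envelope are the trials of `arou`, and those in $\mathcal A$ give its outputs.

A subscript $t$ refers to the state just before time $t$. Put $G_t=|\Delta_t|$, and let $N_t$ be the number of points taken up to time $t$. Then
$$N_t-\int_0^tG_{t'}\,dt'\quad\text{is a centered martingale with variance }EN_t.\tag{2}$$

Once an arrival has been processed it lies outside the gap, whether it was taken or not. Since envelope and squeeze are convex, this gives:

(I) $P^s_t$ contains the convex hull of the earlier arrivals in $\mathcal A$.

(O) If $z\in P^e_t$, there is no earlier arrival in $\operatorname{conv}(\mathcal A\cup\{z\})\setminus\mathcal A$.

The sets in (O) are those that define the illumination bodies of Werner [1994].

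## 3. A BOUND FOR ALL DENSITIES

LEMMA 1. *Let $M\subset K$ be a parallelotope with center $z^-$, let $p\in\partial K$, and put $z^+=2p-z^-$. Then*
$$P(z^-\notin P^s_t)+P(z^+\in P^e_t)\le Ce^{-ct|M|}.$$
*The same holds in the coordinates $(x,y)$ if $M$ and $z^+$ stay in a fixed compact subset of $D\times(0,\infty)$, on which $c$ then depends.*

PROOF. Cut $M$ at its center into $2^{d+1}$ congruent pieces. If each contains an arrival, then $z^-\in P^s_t$ by (I).

Let $\ell$ be a nonconstant affine function with $\ell(p)=0$ and $\ell\le0$ on $K$. By symmetry, $\ell\ge2\ell(z^-)=-2\ell(z^+)$ on $M$. Hence $\ell\ge0$ on $\frac23z^++\frac13M$. Up to a null set, this parallelotope lies in the set of (O) for $z^+$, and its volume is $3^{-(d+1)}|M|$.

In the coordinates $(x,y)$ the same argument applies, because the intensity is locally bounded below. □

We integrate this estimate by the method that Schütt [1994] and Böröczky et al. [2010] use for independent points. Put
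$$\delta=2/(d+2).$$
Multiplying $g$ by a constant changes neither $\varrho_n$ nor $J(g)$. So we may assume that the John ellipsoid of $K$ has volume $\omega_{d+1}$. In this section we use volume-preserving affine coordinates in which it is the unit ball $B$, with center $o$. Then $B\subset K\subset(d+1)B$.

For $p\in\partial K$ and $s>-1$ put $z(p,s)=p+s(p-o)$. With $\nu$ the outer unit normal at $p$,
$$dz=(1+s)^d\,ds\,\sigma(dp),\qquad \sigma(dp)=\langle p-o,\nu\rangle\,dp .$$
Let $r(p)$ be the largest $r\le1$ such that $p$ lies in a ball of radius $r$ contained in $K$. Since $B\subset K$, the set $\{r(p)\ge r\}$ has at least the fraction $(1-r)^d$ of the surface area of $K$ [Schütt and Werner 1990]. Consequently
$$\int r(p)^{-d/(d+2)}\,\sigma(dp)\le C.\tag{3}$$

LEMMA 2. *For $0<|s|\le1/2$,*
$$P(z(p,s)\in\Delta_t)\le C\exp\bigl(-ct\,r(p)^{d/2}|s|^{1/\delta}\bigr).\tag{4}$$
*If $p$ is flat, then $P(z(p,st^{-\delta})\in\Delta_t)\to0$ as $t\to\infty$ for each $s\neq0$. For $t\ge1$, the part of $\Delta_t$ with $|s|>1/2$ has expected volume at most $Ce^{-ct}$, and*
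$$EG_t\le Ct^{-\delta}.\tag{5}$$

PROOF. Take $o=0$ and $0<s\le1/2$. Let $F\subset\nu^\perp$ be a centered box with $\operatorname{dist}(p+w,K)\le s/2$ for all $w\in F$. Since $(1-s)K+sB\subset K$, the parallelotope
$$M=(1-s)p+\tfrac12F+[-s/2,s/2]\,\nu$$
lies in $K$. Its volume is $2^{-d}s|F|$, and lemma 1 applies to it with $z^\pm=z(p,\pm s)$.

We have $\operatorname{dist}(p+w,K)\le|w|^2/(2r(p))$. So $F$ can be a cube of volume $c(r(p)s)^{d/2}$, which gives (4). If $p$ is flat, there are boxes $F_0$ of arbitrarily large volume such that $F=\sqrt s\,F_0$ is admissible for all small $s$. This gives the second claim.

If $s<-1/2$, then $z(p,s)+\frac12B\subset K$, and lemma 1 bounds the probability by $Ce^{-ct}$. If $s>1/2$, consider the cone with apex $z(p,s)$ and base $B\cap\nu^\perp$. Its part beyond the tangent plane at $p$ has volume at least $c(1+s)$, so (O) bounds the probability by $e^{-ct(1+s)}$. Integration gives the third claim.

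Finally, the integral of (4) over $s$ is at most $Cr(p)^{-d/(d+2)}t^{-\delta}$. So (5) follows from (3). □

PROOF OF THEOREM 2(a). A large envelope shrinks geometrically, as in randomized cutting plane methods [Dabbene et al. 2010]. Call $P^e$ *large* if $|P^e|>2^{d+2}|\mathcal A|$, and let $m$ be its centroid.

If $P^e$ is large, then with probability at least $2^{-(d+2)}$ the next point taken lies outside $\mathcal A$ and has the form $z=(m+w)/2$ with $w\in P^e$. This $z$ is the centroid of $(P^e+w)/2\subset P^e$. The new envelope is convex and misses $z$. A half-space bounded by a hyperplane through the centroid of a convex body contains at least $1/e$ of its volume [Grünbaum 1960]. Hence the envelope loses at least $2^{-(d+1)}|P^e|/e$.

So the expected volume falls by a factor $1-c$ at each addition while the envelope is large. It is therefore still large after $\lceil n/2\rceil$ additions with probability at most $\alpha e^{-cn}$.

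Now start from any envelope that is not large, and let $0<\varepsilon<1$. By (5) we can choose $t=C\varepsilon^{-1/\delta}$ with $P(G_t>\varepsilon|\mathcal A|)\le1/4$. By (2), (5) and $G_0\le C$, we have $EN_t\le C\varepsilon^{-d/2}$. Thus a block of $\lceil C\varepsilon^{-d/2}\rceil$ additions achieves $\varrho\le\varepsilon$ with probability at least $1/2$.

Apply this to successive blocks. Since $\varrho_n$ does not increase,
$$P(\varrho_n>\varepsilon)\le\alpha e^{-cn}+C\exp(-cn\varepsilon^{d/2}).\tag{6}$$
Integration over $\varepsilon\in(0,1)$ gives (a). □

## 4. CONSTRUCTION POINTS FOR THE PARABOLOID

Near a curved point, $h$ looks like $q(\xi)=|\xi|^2$ after rescaling. Calka et al. [2013] use such a scaling limit for convex hulls of independent points. In our case the rescaled process has no first step, so it is not clear that its rule determines it.

For $q$ and a locally finite set $S\subset\mathbb R^d$ we have
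$$a_S(\xi)=\operatorname{dist}(\xi,S)^2,\qquad b_S(\xi)=\overline q_S(\xi)-q(\xi).$$
Let $\Xi$ be a unit Poisson process on $\mathbb R^d\times\mathbb R\times(0,\infty)$. We call the coordinates of a point $(\xi,\eta,\tau)$ its *position*, *height* and *time*. For $\Sigma\subset\Xi$, let $S_\tau$ be the set of positions of its points with time less than $\tau$.

Call $\Sigma$ *consistent* if every $S_\tau$ is locally finite and, for all $(\xi,\eta,\tau)\in\Xi$,
$$(\xi,\eta,\tau)\in\Sigma\iff-a_{S_\tau}(\xi)\le\eta<b_{S_\tau}(\xi).\tag{7}$$
Consistency and the law of $\Xi$ are preserved by translations of $\xi$ and by the scalings
$$(\xi,\eta,\tau)\mapsto(\kappa\xi,\kappa^2\eta,\kappa^{-(d+2)}\tau),\qquad\kappa>0.\tag{8}$$

### Range of dependence

Let $B(\xi,r)$ denote an open ball. Say that $S$ is *$r$-dense at $\xi$* if it meets every open ball of radius $r$ whose closure contains $\xi$.

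LEMMA 3. *If $S$ is $r$-dense at $\xi$, then $a_S(\xi)$ and $b_S(\xi)$ are less than $r^2$. They do not change when $S$ is replaced by $S'=S\cap B(\xi,2r)$.*

PROOF. The claims for $a_S$ are clear. The set $S'$ meets every open half-space with $\xi$ on its boundary, so $\xi$ is interior to $\operatorname{conv}S'$. Let $L$ be a supporting affine function of $\overline q_{S'}$ at $\xi$.

Write $L-q=\rho^2-|\cdot-m|^2$. Then $|\xi-m|\le\rho$, and $B(m,\rho)$ misses $S'$. If $\rho\ge r$, shrinking this ball towards $\xi$ to radius $r$ contradicts density. So $\rho<r$, and $B(m,\rho)\subset B(\xi,2r)$ misses all of $S$. Thus $L\le q$ on $S$, and $\overline q_S(\xi)=L(\xi)\le q(\xi)+\rho^2$. □

For a time interval $I$, let $\mathcal D(r,R,I)$ be the following event: every open ball of radius $r/2$ with center in $\{|\xi|\le R+r\}$ contains the position of a point of $\Xi$ with height in $(-r^2/4,0)$ and time in $I$. A union bound over a grid of cubes of side $cr$ gives
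$$P(\mathcal D(r,R,I)^c)\le C(1+R/r)^d\exp(-c|I|r^{d+2}).\tag{9}$$
By (7), such a point either belongs to $\Sigma$ or lies within $r/2$ of an earlier position. Hence
$$\text{on }\mathcal D(r,R,I),\ S_\tau\text{ is }r\text{-dense on }\{|\xi|\le R\}\text{ at all times }\tau\text{ after }I.\tag{10}$$
This uses (7) only for negative heights.

### Uniqueness

LEMMA 4. *Almost surely $\Xi$ has at most one consistent subset.*

PROOF. We construct an event of positive probability on which all consistent sets agree over the unit ball. One part of the event forces agreement up to a time $T$. The other keeps disagreement out afterwards, by a chain count of the kind used for random sequential adsorption [Penrose 2001].

*After time $T$.* Put
$$r_j=2^{-j},\qquad \tau_j=2^{(d+7/3)j},\qquad I_j=[\tau_j,\tau_{j+1}),\qquad m_j=\lceil2^{j/2}\rceil .$$
A *$j$-chain* is a sequence of $m_j$ points of $\Xi$ in $\{|\xi|\le2\}\times[-r_j^2,r_j^2]\times I_j$, with decreasing times and with consecutive positions at most $2r_j$ apart.

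Since $|I_j|r_j^{d+2}=C2^{j/3}$, the expected number of $j$-chains is at most $C2^{jd}(C2^{j/3})^{m_j}/m_j!$. This is summable in $j$. By (9), so is the probability that $\mathcal D(r_{j+1},2,I_j)$ fails.

Let $\mathcal L$ be the event that, for all $j\ge j_0$, there is no $j$-chain and $\mathcal D(r_{j+1},2,I_j)$ holds. Fix $j_0\ge1$ so large that $P(\mathcal L)>0$ and $\sum_{j\ge j_0}2r_jm_j\le1$. Put $T=\tau_{j_0}$.

*Before time $T$.* Let $\Xi^{\rm out}$ consist of the points with $|\xi|>4$ and $\tau<T$. If $r$ is at least a constant $r_*\ge1$, the ball $\{|\xi|\le4\}$ covers at most half of any grid cube. So for $I\subset(0,T)$, estimate (9) remains valid when only points of $\Xi^{\rm out}$ are admitted.

Let $r(\tau)$ be the least integer $r\ge r_*$ for which $\Xi^{\rm out}$ alone realizes $\mathcal D(r,4,(0,\tau))$. Then $Er(\tau)^2\le C(1+\tau^{-\delta})$. As $\delta<1$, the set
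$$W=\{(\xi,\eta,\tau):|\xi|\le4,\ |\eta|\le r(\tau)^2,\ \tau<T\}$$
has finite volume almost surely. By (10) and lemma 3, it contains every point with $|\xi|\le4$ and $\tau<T$ of every consistent set.

Fix finitely many small balls in $B(0,3)$, at mutual distances greater than some $\varepsilon\in(0,1)$, such that any choice of one point from each is $r_{j_0}$-dense on $\{|\xi|\le2\}$. Let $\mathcal E$ be the event that $\Xi\cap W$ consists of exactly one point over each of these balls, with height in $(-\varepsilon^2,0)$, and of nothing else. Conditioning on $\Xi^{\rm out}$ shows that $P(\mathcal E)>0$.

On $\mathcal E$, each of these points finds $a_{S_\tau}\ge\varepsilon^2$ when it arrives, so it belongs to every consistent set. Thus all consistent sets agree on $\{|\xi|\le4,\ \tau<T\}$.

*Agreement persists.* The events $\mathcal E$ and $\mathcal L$ are independent. Suppose that both hold, and let $\Sigma,\Sigma'$ be consistent. During $I_j$, $j\ge j_0$, both are $r_j$-dense on $\{|\xi|\le2\}$.

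Put $R_{j_0}=2$ and $R_{j+1}=R_j-2r_jm_j\ge1$. We show by induction that $\Sigma$ and $\Sigma'$ agree on $\{|\xi|\le R_j,\ \tau<\tau_j\}$. Assume this for $j$, and suppose that $\Sigma\triangle\Sigma'$ has a point with $|\xi|\le R_{j+1}$ and time in $I_j$.

By lemma 3 and (7), its height lies in $[-r_j^2,r_j^2]$, and $\Sigma\triangle\Sigma'$ has an earlier point whose position is within $2r_j$. By the induction hypothesis, the time of that point also lies in $I_j$. We can continue until we have $m_j$ points, since their positions stay in $\{|\xi|\le R_j\}$. They form a $j$-chain, which is a contradiction.

So on $\mathcal E\cap\mathcal L$, all consistent sets agree on $\{|\xi|\le1\}$ at all times.

*All scales.* Let $\Theta$ be the scaling (8) with $\kappa=1/2$. Its iterates eventually move any compact subset of $\mathbb R^d\times\mathbb R\times(0,\infty)$ off itself, so it is mixing for $\Xi$. Hence almost surely $\Theta^k\Xi\in\mathcal E\cap\mathcal L$ for infinitely many $k$. For each such $k$, the consistent subsets of $\Xi$ agree on $\{|\xi|\le2^k\}$. □

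## 5. THE LIMIT THEOREM

### The local limit

Let $x_0\in D$ be a point, other than a starting point, at which $Q=\nabla^2h(x_0)$ exists and is positive definite. Define
$$\lambda_0^{-2}=h(x_0)^2\det(Q/2)^{1/(d+2)},\qquad\lambda=\lambda_0t^{1/(d+2)} .$$

LEMMA 5. *Almost surely $\Xi$ has a consistent subset $\Sigma$. For each $\tau$, the part of $(\Xi,\Sigma)$ before $\tau$ is independent of the part of $\Xi$ after $\tau$.*

*Put $(a^*,b^*)=(a_{S_1}(0),b_{S_1}(0))$. If $\lambda(x_t-x_0)\to0$, then*
$$\lambda^2\bigl(a_t(x_t),b_t(x_t)\bigr)\to(a^*,b^*)\quad\text{in distribution as }t\to\infty .$$
*For two distinct points $x_0$ the convergence is joint, with independent limits.*

PROOF. Take any sequence $t=t_k\to\infty$, and rescale the arrivals by
$$(x,y,t')\mapsto\bigl(\lambda(Q/2)^{1/2}(x-x_0),\ \lambda^2(y-h(x)),\ t'/t\bigr).$$
This gives a Poisson process $\Xi_k$ whose intensity $(h(x_0)/y)^{d+2}$ tends to 1 locally uniformly. Let $\Sigma_k\subset\Xi_k$ be the points taken.

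Let $h_k$ be $\lambda^2(h-\ell_{x_0})$ as a function of the new position. Then $h_k\to q$ locally uniformly. By convexity the subgradients also converge locally uniformly. By (1), $\Sigma_k$ obeys the rule (7) with $h_k$ in place of $q$ and with the starting points included. The starting points eventually leave every bounded set.

*Step 1: heights do not escape.* Primed constants may depend on $g$, $x_0$ and the start. Near $x_0$ we have $0\le h-\ell_{x_0}\le C'|\cdot-x_0|^2$. So if $\varepsilon\le c'$ and $|x-x_0|^2\le c'\varepsilon$, the epigraph of $h$ contains a parallelotope with center $(x,h(x)+\varepsilon)$, height $\varepsilon$, and a cube of side $c'\sqrt\varepsilon$ as its base. Lemma 1 gives, for all times $t'$,
$$P\bigl(\max(a_{t'}(x),b_{t'}(x))>\varepsilon\bigr)\le C\exp(-c't'\varepsilon^{(d+2)/2}).$$
Hence a point $(x,y)$ with $|y-h(x)|>\varepsilon$ stays in the gap for an expected time of at most $C'\varepsilon^{-(d+2)/2}$.

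On $P^e_0$ the coordinate $y$ is bounded away from zero. So the intensity is bounded there, as is its integral along vertical lines. Let $H\ge C'R^2$ and let $k$ be large. The expected number of points of $\Sigma_k$ with $|\xi|\le R$ and $|\eta|>H$ is then at most
$$C'(R/\lambda)^d\Bigl(1+\int_{H/\lambda^2}^\infty\varepsilon^{-(d+2)/2}\,d\varepsilon\Bigr)\le C'R^d(\lambda^{-d}+H^{-d/2}).$$
Let $H_{k,R}$ be the largest $|\eta|$ among the points of $\Sigma_k$ with $|\xi|,\tau\le R$. We have shown that it is tight in $k$.

*Step 2: a subsequential limit.* Use the vague topology on $\mathbb R^d\times\mathbb R\times[0,\infty)$. Since $\Sigma_k\subset\Xi_k$, the sequence $(\Xi_k,\Sigma_k,(H_{k,R})_{R\in\mathbb N})$ is tight. By Skorokhod's representation we may assume that a subsequence converges almost surely. The limit consists of a unit Poisson process $\Xi$ and a subset $\Sigma$ whose sets $S_\tau$ are locally finite.

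Let $(\xi_k,\eta_k,\tau_k)\in\Xi_k$ converge to $(\xi,\eta,\tau)\in\Xi$. Let $S^k$ be the rescaled construction points present just before $\tau_k$, and put $S=S_\tau$. The times of $\Xi$ are distinct, and each $H_{k,R}$ is bounded in $k$. So every point of $S$ is a limit of points of $S^k$, and every accumulation point of the sets $S^k$ lies in $S$.

*Step 3: the limit is consistent.* Write $a^k,b^k$ for the functions of $h_k$ and $S^k$. The value $a^k(\xi_k)$ is the minimum, over $w\in S^k$, of the error at $\xi_k$ of the tangent to $h_k$ at $w$. This error tends to $|\xi-w|^2$ uniformly for bounded $w$. It does not decrease as $w$ moves away from $\xi_k$ along a ray. Therefore $a^k(\xi_k)\to a_S(\xi)$.

Almost surely no point of $\Xi$ has height $0$, $-a_F(\xi)$ or $b_F(\xi)$ for a finite set $F$ of other positions of $\Xi$. So (7) holds for negative heights. By (9) and (10), it follows that $S$ is $r$-dense at $\xi$ for some $r$.

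Take $S'$, $L$ and $m$ from the proof of lemma 3, and put $\overline h_k=h_k+b^k$. Since $\xi$ is interior to $\operatorname{conv}S'$, the convex functions $\overline h_k$ are eventually uniformly bounded near $\xi$, hence uniformly Lipschitz there. Approximating an optimal convex combination from $S'$ by points of $S^k$ now gives $\limsup\overline h_k(\xi_k)\le\overline q_S(\xi)$.

Conversely, for every $\varepsilon>0$ we eventually have $L-\varepsilon\le h_k$ on $S^k$. In the closure of $B(m,2r)$, this follows from step 2 and from $L\le q$ on $S$. Outside, it holds because the convex function $h_k-L$ is positive on the bounding sphere, and larger there than at $m$. Thus $\liminf\overline h_k(\xi_k)\ge L(\xi)=\overline q_S(\xi)$.

So $b^k(\xi_k)\to b_S(\xi)=b_{S'}(\xi)$, and (7) holds for positive heights too.

*Step 4: conclusion.* Since admissible pairs $(g,x_0)$ exist, a consistent set exists almost surely. By lemma 4 it is a measurable function of $\Xi$, the same for every subsequence. The independence of past and future is inherited from $(\Xi_k,\Sigma_k)$.

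Almost surely no point of $\Xi$ has time 1. So steps 2 and 3 also apply with $\tau_k=1$ and any $\xi_k\to0$, which gives the stated convergence.

For two points $x_0$, carry out the argument jointly. Bounded windows around them are eventually disjoint, so the two limiting Poisson processes are independent. Each consistent set is a function of its own process. □

### The global limit

Put
$$\mu_d=E(a^*+b^*),\qquad\beta=2^{-d/(d+2)}\mu_d\,\Omega,\qquad\gamma_d=\tfrac12(1+2/d)^{2/d}\mu_d^{1+2/d}.\tag{11}$$
The constant $\mu_d$ is finite by (14) below.

PROOF OF THEOREM 2(b). Let $Y_t(p,s)$ be the indicator of $z(p,st^{-\delta})\in\Delta_t$ for $|s|\le t^\delta/2$, and zero otherwise. By lemma 2, up to a term that tends to zero in $L^1$,
$$t^\delta G_t=\iint Y_t(p,s)(1+st^{-\delta})^d\,ds\,\sigma(dp).\tag{12}$$
At flat points, $EY_t(p,s)\to\pi(p,s):=0$ for $s\ne0$.

Let $p=(x_0,1)/h(x_0)$ be curved, with $x_0$ not a starting point. In the coordinates $(v,u)$ put $\chi=\langle p-o,\nu\rangle/\langle p,\nu\rangle>0$. Computing the volumes of cones with apex at the origin gives $\langle p,\nu\rangle\,dp=h^{-(d+1)}dx_0$. Hence $\sigma(dp)=\chi h^{-(d+1)}dx_0$.

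The function $h(x)/y=u\,h(v/u)$ is homogeneous of degree one and equals 1 on $\partial K$ near $p$. So its gradient at $p$ is $\nu/\langle p,\nu\rangle$. The point $z(p,s)$ therefore has coordinates
$$x=x_0+O(s),\qquad y-h(x)=-h(x_0)\chi s+o(s).$$
By (1) and lemma 5, for all but countably many $s$,
$$EY_t(p,s)\to\pi(p,s):=P\bigl(-a^*<-\lambda_0^2h(x_0)\chi s<b^*\bigr).$$
We have $\int\pi\,ds=\mu_d/(\lambda_0^2h\chi)$, and so
$$\iint\pi\,ds\,d\sigma=\mu_d\int\lambda_0^{-2}h^{-(d+2)}\,dx_0=\beta .$$

The joint convergence in lemma 5 also gives $E[Y_t(p,s)Y_t(p',s')]\to\pi(p,s)\pi(p',s')$ almost everywhere. By (4), $EY_t(p,s)\le C\exp(-c\,r(p)^{d/2}|s|^{1/\delta})$. By (3), this bound and its square root are integrable. The Cauchy–Schwarz inequality and dominated convergence now show that the first two moments of the integral in (12) tend to $\beta$ and $\beta^2$. Together with (2), this gives
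$$t^\delta G_t\to\beta,\qquad t^{\delta-1}N_t\to(1+2/d)\beta\qquad\text{in }L^1.\tag{13}$$

Let $G^{(n)}$ be the volume of the gap after $n$ additions. Then $G^{(n)}\le G_t$ if $N_t\le n$, and almost surely $G^{(n)}\ge G_t$ if $N_t\ge n$. Take $t=\theta n^{1+2/d}$. By (13),
$$N_t/n\to(1+2/d)\beta\theta^{1-\delta},\qquad n^{2/d}G_t\to\beta\theta^{-\delta}.$$
If $\beta>0$, let $\theta$ approach from both sides the value that makes the first limit 1. If $\beta=0$, take $\theta=1$. In both cases,
$$n^{2/d}G^{(n)}\to(1+2/d)^{2/d}\beta^{1+2/d}=\gamma_d\,\Omega^{1+2/d}\quad\text{in probability.}$$
In particular $|P^e|\to|\mathcal A|$, so $n^{2/d}\varrho_n\to\gamma_dJ(g)$ in probability. By (6), every moment of $n^{2/d}\varrho_n$ is bounded in $n$. This gives convergence in $L^p$. □

## 6. THE CONSTANT

### Optimal construction points

The general lower bound uses the comparison with balls that is standard in quantization theory. The bound for triangles goes back to Blaschke [1923].

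PROOF OF THEOREM 2(d). We may assume $\Omega>0$. Write $Q_x[\cdot]$ for the quadratic form of $\nabla^2h(x)$. We have
$$a_S(x)=\min_{w\in S}(h-\ell_w)(x),\qquad b_S(x)\ge\min_{w\in S}(h-\ell_x)(w).$$
Both expressions under the minima are nondecreasing as $w$ moves away from $x$ along a ray. Where $\nabla^2h(x)$ exists and is positive definite, both equal $(\frac12+o(1))Q_x[w-x]$ as $w\to x$.

By the theorems of Egorov and Lusin, there is a compact $F\subset D$ on which $\nabla^2h$ is continuous and positive definite and these expansions are uniform. Its contribution $\Omega_F$ to $\Omega$ can be made arbitrarily close to $\Omega$.

Put $\phi(x)=\kappa h(x)^2(\det\nabla^2h(x))^{1/(d+2)}$ and let $\kappa\to0$. Uniformly in $S$ and in $x\in F$, each of $a_S(x)$ and $b_S(x)$ is at least $\frac12-o(1)$ times
$$\min\Bigl(\phi(x),\min_{w\in S}Q_x[w-x]\Bigr)\ge\phi(x)-\sum_{w\in S}\bigl(\phi(x)-Q_x[w-x]\bigr)_+ .$$
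Integrate against $h^{-(d+2)}dx$ over $F$. Each summand is supported on a set of diameter $O(\sqrt\kappa)$, on which $h$ and $\nabla^2h$ are nearly constant. So for $|S|=n$,
$$|\Delta|\ge(1-o(1))\,\kappa\,\Omega_F-(1+o(1))\,n\,\frac{2\omega_d}{d+2}\,\kappa^{1+d/2}.$$
Choose $\kappa=(\Omega_F/(n\omega_d))^{2/d}$ and use $\varrho\ge|\Delta|/(|\mathcal A|+|\Delta|)$. Letting $n\to\infty$ and then $\Omega_F\to\Omega$ proves the general bound.

For $d=1$ the gap consists of at most $n+1$ triangles $T_i$, each bounded by a secant and two supporting lines. An affine map takes $T_i$ to the triangle with vertices $(0,0)$, $(\frac12,0)$, $(1,\frac12)$, of area $1/8$. It can be chosen to take the enclosed arc of $\partial K$ to the graph of a convex $f$ on $[0,1]$ with $0\le f'\le1$.

The affine length of this graph is $\int_0^1(f'')^{1/3}\le1$. Affine length scales as the cube root of area, so $\Omega\le2\sum|T_i|^{1/3}$. Hölder's inequality gives $|\Delta|\ge\Omega^3/(8(n+1)^2)$. □

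### Adaptive construction points

For $d=1$ the limit process splits intervals at a rate proportional to a power of their length. We use the moment recursion familiar for such processes [Brennan and Durrett 1987].

PROOF OF THEOREM 2(c). *Dimension one.* Let $X_\tau$ be the length of the interval of $\mathbb R\setminus S_\tau$ that contains 0. By (9) and (10), all its positive moments are finite. By lemma 4, the law of $\Sigma$ is invariant under translations and under (8). So $X_\tau$ is distributed as $\tau^{-1/3}X_1$, and given $X_\tau$ the origin is uniform in its interval.

On an interval $[0,X]$ between neighboring construction points,
$$a+b=\min(\xi,X-\xi)^2+\xi(X-\xi)=X\min(\xi,X-\xi).$$
Thus $\mu_1=EX_1^2/4$. Also, the interval splits at rate $X^3/4$, at a relative position $Z$ with density $4\min(z,1-z)$. A direct integration gives $E[Z^s+(1-Z)^s]=1-\psi(s)$.

The origin falls into the two pieces with probabilities $Z$ and $1-Z$. By the independence in lemma 5, for $k>0$,
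$$\frac{d}{d\tau}EX_\tau^k=-\tfrac14\psi(k+1)\,EX_\tau^{k+3}.$$
Put $M(z)=E(X_1^3/4)^z$. Taking $k=3z$ and using the scaling, we get
$$M(z+1)=\frac{z\,M(z)}{\psi(3z+1)},\qquad z>0 .$$
Letting $z\to0$ gives $M(1)=1/(3\psi'(1))=1/(5/2-\ln2)$. Iteration gives
$$\frac{M(n+2/3)}{M(n+1)}=\frac{M(2/3)}{M(1)}\,\frac{\Gamma(n+2/3)}{\Gamma(2/3)\,n!}\prod_{k=1}^n\frac{\psi(3k+1)}{\psi(3k)} .$$
Since $M$ is log-convex, the left side lies between $(M(n+1)/M(n+2))^{1/3}$ and $(M(n)/M(n+1))^{1/3}$. Both are asymptotic to $n^{-1/3}$, as is $\Gamma(n+2/3)/n!$. Hence
$$M(2/3)=\Gamma(2/3)\,M(1)\prod_{k\ge1}\frac{\psi(3k)}{\psi(3k+1)}\approx0.5913 .$$
Finally $\mu_1=4^{-1/3}M(2/3)$, and (11) gives $\gamma_1=\frac92\mu_1^3=\frac98M(2/3)^3$.

*General dimension.* The lower bound follows by applying (b) and (d) to the normal density.

For the upper bound, note that (7) implies (I) and (O) for the paraboloid. If $a^*>\varepsilon$, then by (O) the set $\{|\xi|<\sqrt\varepsilon,\ -(\sqrt\varepsilon-|\xi|)^2<\eta<0\}$ has no arrival before time 1. Its volume is $2\omega_d\varepsilon^{1/\delta}/((d+1)(d+2))$. Hence
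$$E(a^*)^{1/\delta}\le(d+1)(d+2)/(2\omega_d).$$

The set $\{(\xi,y):|\xi|^2\le y\le2\varepsilon-|\xi|^2\}$ is symmetric about $(0,\varepsilon)$ and has volume $2m$, where $m=2\omega_d\varepsilon^{1/\delta}/(d+2)$. By Wendel [1962], the convex hull of $k\ge1$ independent uniform points in it misses the center with probability $P(\mathrm{Bin}(k-1,\frac12)\le d)$. This is at most $P(\mathrm{Bin}(k,\frac12)\le d+1)$, a bound that also covers $k=0$.

So (I) gives $P(b^*>\varepsilon)\le P(\mathrm{Poisson}(m)\le d+1)$. The integral of the right side over $m$ is $d+2$. Therefore $E(b^*)^{1/\delta}\le(d+2)^2/(2\omega_d)$. By Jensen's inequality,
$$\mu_d\le2\bigl((d+2)^2/(2\omega_d)\bigr)^{\delta}.\tag{14}$$
Inserting this into (11) gives the upper bound. □

## 7. COMPUTATIONAL COST

Both corollaries are under the assumptions of theorem 2.

COROLLARY 1. *We have $\lim n^{2/d}E\varrho_n\le\gamma_d(d+1)^{1+2/d}\omega_{d+1}^{2/d}$, with equality for Student's $t$ distribution with $d+2$ degrees of freedom. For $d=1$ the bound is $8\pi^2\gamma_1\approx18.37$.*

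PROOF. The affine isoperimetric inequality [Schneider 2014, §10.5] states that $\Omega^{d+2}\le(d+1)^{d+2}\omega_{d+1}^2|K|^d$ for every convex body $K\subset\mathbb R^{d+1}$, with equality for ellipsoids. For $g=(1+|x|^2)^{-(d+1)}$, the body $K$ is the ball $|v|^2+u^2\le u$. A change of scale in $x$ turns it into an ellipsoid. □

COROLLARY 2. *Let $n(N)$ be the number of times step 4 is executed while the first $N$ variates are generated. Then*
$$N^{-d/(d+2)}\,n(N)\to\bigl((1+2/d)\gamma_dJ(g)\bigr)^{d/(d+2)}\quad\text{in probability.}$$

PROOF. The $N$-th arrival in $\mathcal A$ occurs at time $(1+o(1))N/|\mathcal A|$ almost surely. Use (13), (11) and the monotonicity of $N_t$. □

After the set-up, the density and its tangent are evaluated only in step 4. For $d=1$, Leydold's implementation uses one uniform random number for a trial in the squeeze and two for a trial in the gap. So it uses at most $N+2n(N)$ in total. Table 1 gives some values.

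| Distribution | $J(g)$ | $\lim n^2E\varrho_n$ | $\lim n(N)/N^{1/3}$ |
|---|---|---|---|
| Exponential | $27/2$ | 3.14 | 2.11 |
| Cauchy | $2\pi^2$ | 4.59 | 2.40 |
| Normal | 69.5 (by quadrature) | 16.2 | 3.65 |
| Student(3) | $8\pi^2$ | 18.4 | 3.81 |

Table 1. Limits for univariate densities (rounded).

## 8. POSSIBLE VARIANTS

### Other transformations

The process of section 4 does not involve the ratio-of-uniforms transformation. We therefore expect the same constants $\gamma_d$ for the logarithmic hat of Gilks and Wild. This would require a substitute for lemma 2, and is not proved here.

### Finer results

When $\Omega=0$, theorem 2 gives only $E\varrho_n=o(n^{-2/d})$. We have not proved almost sure convergence in (b), and we have no formula for $\gamma_d$ beyond (11) when $d\ge2$. Our results count trials and evaluations. They do not count the work of maintaining the envelope and squeeze in higher dimensions.
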